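# Stability of Itô systems in critical cases: reduction to a jump process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stability in probability for Itô systems whose linear part has an almost surely stable block and a semisimple noise-free critical block. The stable block is assumed to satisfy Hörmander's condition and to lose moment stability at a finite order $p$, and the coupling between the blocks is assumed nondegenerate. We treat the case where the nonlinear terms of the critical equation vanish up to an explicit order proportional to $p$, which is automatic for small $p$. Apart from one value of $p$, we prove a reduction principle whose reduced operator is nonlocal and has $\alpha$-stable jumps. It gives a stability criterion for one zero root, up to one borderline equality. It gives instability for a pair of imaginary roots, whatever the higher-order terms. As an application, the kinematic model of a nonholonomic trolley is locally stabilized by a linear stochastic feedback.

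## 1. Introduction

A feedback that stabilizes some of the variables leaves open what happens to the others. Zuyev and Vasylieva [1] design partial stabilizers for Itô systems from a given control Lyapunov function. Following [2], they also use input noise to get around Brockett's obstruction [3] for a wheeled trolley. Under any smooth feedback, one coordinate of the trolley has zero linear part. Whether it converges is therefore a critical case of stability theory.

For ordinary differential equations, Lyapunov [4] settled the cases of one zero root and of a pair of imaginary roots. Pliss [5] reduced the general case to a center manifold. For Itô equations, stability by the first approximation is classical [6]. Random center manifolds were constructed in [7], and a reduction to a deterministic system was obtained in [8]. However, a local random center manifold lives in a neighborhood of random size, which a slowly decaying solution may leave.

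The difficulty is that an almost surely stable linear equation amplifies its state by a factor $R$ with probability of order $R^{-p}$, where $p$ is the positive zero of the moment Lyapunov function [9,10]. Such bursts are known to produce power tails [11,12] and stable limit laws [13]. They also lead to $\alpha$-stable approximations of certain slow–fast systems [14]. To our knowledge, the stability of a critical equilibrium dominated by bursts has not been determined.

We prove a reduction principle for this regime. The bursts act on the critical variables as jumps, and they can stabilize as well as destabilize. The proof uses the idea of implicit renewal theory [12], a Choquet–Deny argument, and perturbed Lyapunov functions [15]. The trigonometric quantity in our one-dimensional criterion is familiar from oscillating random walks [16,17].

Section 3 contains the theorems and their proofs. Sections 4 and 5 treat examples.

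## 2. Notations and definitions

Let $w_1,\dots,w_k$ be independent standard Wiener processes with filtration $\mathcal F_t$, and write $dw_0=dt$. For $x=(y,z)\in\mathbb R^m\times\mathbb R^d$, consider

$$
dy=\sum_{i=0}^k\big(B_iy+b_i(z)+f_i(x)\big)dw_i,\qquad
dz=\Omega z\,dt+\sum_{i=0}^k g_i(x)\,dw_i. \tag{1}
$$

The coefficients are $C^\infty$. Our results are local, so we also take them globally Lipschitz. The matrix $\Omega$ is skew-symmetric, and $\mathbb T$ denotes the closure of the group $\{e^{\Omega t}\}$. We assume

$$
f_i=O(|y||x|+|z|^{j+1}),\qquad g_i=G_i(y)+O(|z||x|+|y|^{r+1}),
$$

where the $b_i$ and the $G_i$ are homogeneous polynomial maps of degrees $j\ge1$ and $r\ge2$, respectively. The generator of (1) is denoted by $L$.

**Definition 1.** The origin is *asymptotically stable in probability* if, for every $\varepsilon>0$,
$$P\{\sup_t|x(t)|<\varepsilon,\ x(t)\to0\}\to1\quad\text{as }x(0)\to0.$$
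It is *repelling* if it has a neighborhood that every solution with $x(0)\ne0$ leaves almost surely.

We associate with (1) the *linear system* and the *frozen system*:

$$dy=\sum_{i=0}^kB_iy\,dw_i,\tag{2}$$

$$d\xi=\sum_{i=0}^k\big(B_i\xi+b_i(Z)\big)dw_i,\qquad dZ=\Omega Z\,dt.\tag{3}$$

Let $\Phi_t$, $P_t$ and $\mathcal L$ be the fundamental matrix, semigroup and generator of (2). Let $Q_t$ and $L_0$ be the semigroup and generator of (3). The moment Lyapunov function
$$\Lambda(q)=\lim_{t\to\infty}t^{-1}\log E\|\Phi_t\|^q$$
is finite and convex for $q\ge0$.

Let $d_0$ be the least dimension of an $\Omega$-invariant subspace that contains all values of

$$G_0+(\mathcal L-\Omega)\psi,\qquad G_i+(D\psi)B_iy\quad(1\le i\le k)\tag{4}$$

for some homogeneous polynomial map $\psi:\mathbb R^m\to\mathbb R^d$ of degree $r$. The maps (4) replace the $G_i$ after the substitution $z\mapsto z+\psi(y)$. Thus $d_0\ge1$ means that the $G_i$ cannot all be removed.

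Our first three assumptions are as follows.

**(A1)** There is $p>0$, $p\ne r$, such that $\Lambda<0$ on $(0,p)$ and $\Lambda(p)=0$. By convexity, $\Lambda>0$ on $(p,\infty)$.

**(A2)** Let $\mathfrak b$ be the smallest Lie algebra that contains $B_1,\dots,B_k$ and is closed under brackets with $\tilde B_0=B_0-\frac12\sum_{i\ge1}B_i^2$. Then $\mathfrak by=\mathbb R^m$ for all $y\neq0$.

**(A3)** System (3) has no nonrandom solution with $Z\ne0$, and $d_0\ge1$.

Put
$$\alpha=p/r,\qquad \mu=j-1/r,\qquad \kappa=p\mu.$$
Informally, $y$ is typically of size $|z|^j$, and it must reach size $|z|^{1/r}$ to change $z$ substantially. Such bursts occur at rate $|z|^\kappa$. The last assumption says that they dominate the other nonlinear effects. A monomial of degree $n$ in $y$ and $l$ in $z$ is said to have *order* $nj+l-1$.

**(A4)** All Taylor monomials of $g_0$ have order greater than $\kappa$. Those of $g_1,\dots,g_k$ have order greater than $\kappa/2$.

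Call a monomial *admissible* if $n+l\ge2$ and either $l\ge1$ or $n\ge r$. All monomials of the $g_i$ are admissible, and an admissible monomial satisfies

$$\text{order}\ \ge\ \max(1,n\mu).\tag{5}$$

In particular, (A4) always holds when $\kappa<1$. For larger $\kappa$, one may first normalize the drift.

**Lemma 1.** *Under (A1), a polynomial substitution in $z$ makes the terms of $g_0$ of order less than $\kappa$ independent of $y$ and $\mathbb T$-equivariant. It preserves the form (1), the systems (2) and (3), and $d_0$.*

*Proof.* Let $R$ consist of admissible monomials of order $s<\kappa$. By Itô's formula, $z\mapsto z+R$ adds $(L_0-\Omega)R$ to the terms of order $s$ in $g_0$ and leaves lower orders unchanged. It preserves the form (1) and changes the $G_i$ as in (4).

The operator $L_0-\Omega$ is block triangular with respect to the degree $n$ in $y$, and $n<p$ by (5). The diagonal blocks generate $R\mapsto E\,e^{-\Omega t}R(\Phi_ty,e^{\Omega t}z)$. For $n\ge1$ this semigroup decays exponentially, so the block is invertible. The block $n=0$ is semisimple, and its kernel consists of the equivariant maps. Induction on $s$ completes the proof. ∎

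The total displacement of $z$ caused by a burst starting at $y$ is

$$J(y)=\lim_{t\to\infty}J_t(y),\qquad J_t(y)=\sum_{i=0}^k\int_0^te^{-\Omega s}G_i(\Phi_sy)\,dw_i(s).\tag{6}$$

Let $(\xi_t,Z_t)$ solve (3) with initial state $(0,z)$. Define the vague limits on $\mathbb R^d\setminus\{0\}$

$$M(y,\cdot)=\lim_{s\downarrow0}s^{-p}P\{J(sy)\in\cdot\},\qquad \nu_z=\lim_{t\to\infty}t^{-1}E\,M(\xi_t,\cdot).\tag{7}$$

**Definition 2.** The *reduced operator* of (1) is
$$\mathcal A\varphi(z)=\int\Delta\varphi(z,u)\,\nu_z(du),\qquad \Delta\varphi(z,u)=\varphi(z+u)-\varphi(z)-\mathbf 1_{\{\alpha>1\}}\,u\cdot\nabla\varphi(z).$$

Homogeneity of functions means positive homogeneity. The class $C_b^\infty$ consists of functions that are bounded together with each of their derivatives.

## 3. Main result

**Theorem 1 (reduction principle).** *Assume (A1)–(A4). Then $\alpha\in(0,1)\cup(1,2)$ and the limits (6), (7) exist. For $z\ne0$, $\nu_z$ is a $\mathbb T$-invariant $\alpha$-stable Lévy measure whose support spans a space of dimension at least $d_0$.*

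*Suppose that $\varphi\in C^\infty(\mathbb R^d\setminus\{0\})$ is positive, $\mathbb T$-invariant and homogeneous of degree $\theta$, and that $\mathcal A\varphi<0$ on $\mathbb R^d\setminus\{0\}$. Then the origin of (1) is asymptotically stable in probability if $\theta>0$, and repelling if $\theta<0$.*

**Theorem 2 (stability criteria).** *Assume (A1)–(A4).*

*(a) Let $d=1$ and let $jr$ be even. The origin is asymptotically stable in probability if $p>r$, and repelling if $p<r$.*

*(b) Let $d=1$ and let $jr$ be odd. Write $\nu_1(du)=c_\pm|u|^{-1-\alpha}du$ for $\pm u>0$, and put*
$$\Gamma=\frac{c_++c_-\cos\pi\alpha}{\sin\pi\alpha}.$$
*The origin is asymptotically stable in probability if $\Gamma<0$, and repelling if $\Gamma>0$.*

*(c) If $d=2$ and $\Omega\neq0$, the origin is repelling.*

*(d) For any $d$ and $\Omega$, the origin is repelling if $r$ is even and $p<rd_0$. This inequality always holds when $d_0\ge2$.*

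A quadratic map commuting with all rotations of the plane is zero. Hence Lemma 1 and part (c) give the following statement, which does not involve the first Lyapunov coefficient.

**Corollary.** *Let $d=2$ and $\Omega\ne0$, and assume (A1)–(A3). If $\kappa<2$ and $\kappa\ne1$, the origin is repelling.*

We turn to the proofs. The monomials of $G_i$ have order $r\mu=\kappa/\alpha$, and some $G_i$ is nonzero by (A3). Therefore (A4) implies

$$\alpha<2,\qquad\text{and}\qquad G_0=0\ \text{ if }\alpha>1.\tag{8}$$

Fix $q'\in(\max(p-1,0),p)$. The letters $c,C$ denote positive constants that may change from line to line. We use two standard facts.

* *Hypoellipticity* [18]. By (A2), $\Phi_ty$ has a density for $t>0$ and $y\ne0$. Distributional solutions of $(\partial_t+\mathcal L)F=0$ in $\{y\ne0\}$ are smooth, and locally bounded families of solutions are precompact in $C^\infty$.
* *Gluing.* Suppose that $U$ is locally a minimum of finitely many $C^2$ functions, and that the generator of a diffusion $x_t$ maps each of them to a function not exceeding $-h$. Then $U(x_t)+\int_0^th(x_s)ds$ is a local supermartingale. This follows from Tanaka's formula.

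### 3.1. The linear system

Let $\mathcal H$ be the space of smooth functions $H$ on $\mathbb R^m\setminus\{0\}$ that are homogeneous of degree $p$ and satisfy $\mathcal LH=0$. Its bounded sets are precompact, so it is finite-dimensional. The functions in the next lemma go back to [9,10].

**Lemma 2.** *The space $\mathcal H$ contains a positive function $W$. For $q>0$, $q\ne p$, there is a smooth positive function $W_q$ on $\mathbb R^m\setminus\{0\}$, homogeneous of degree $q$, with*
$$\mathcal LW_q\le-|y|^q\ \ (q<p),\qquad \mathcal LW_q\ge|y|^q\ \ (q>p).$$
*For $q>p$, the function $k_q=\min(|y|^q,|y|^{q'})$ satisfies*

$$\int_0^\infty P_tk_q(y)\,dt\le C|y|^p.\tag{9}$$

*Proof.* Since $\Phi_1y$ has a density, compactness gives $E|S\Phi_1y|^q\ge c\|S\|^q|y|^q$ for all matrices $S$. Independence of increments and submultiplicativity then give

$$E|\Phi_{t+1}y|^q\ge c\,E\|\Phi_t\|^q|y|^q\ge c\,e^{\Lambda(q)t}|y|^q.\tag{10}$$

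Put $W_q=2\int_0^TE|\Phi_ty|^qdt$. This function is smooth because $\Phi_t^{\pm1}$ have all moments. Since $\mathcal LW_q=2E|\Phi_Ty|^q-2|y|^q$, a large $T$ works. The supermartingale $W_{q'}(\Phi_ty)$ also shows that $\Phi_ty\to0$ almost surely.

For $0<\eta\le1$, consider
$$\int_0^\infty e^{-\eta t}E|\Phi_ty|^pdt\Big/\int_0^\infty e^{-\eta t}E\|\Phi_t\|^pdt.$$
On the unit sphere these functions are equicontinuous, and by (10) they lie in $[c,1]$. The denominator is at least $1/\eta$. Hence every limit $W$ as $\eta\to0$ satisfies $P_tW=W$, and $W\in\mathcal H$.

To prove (9), choose successively $C_1$, $R>1$ and $\eta>0$ so that

* $C_1W_{q'}>W$ on $|y|=1$;
* $W>2C_1W_{q'}$ on $|y|=R$;
* $\eta W_q\le W/2$ on $|y|\le R$.

Let $U$ equal $W-\eta W_q$ for $|y|\le1$, equal $C_1W_{q'}$ for $|y|\ge R$, and equal the minimum of the two in between. Then $0\le U\le C|y|^p$, and gluing applies with $h=ck_q$. ∎

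**Lemma 3.** *Let $(\partial_t+\mathcal L)F=0$ and $|F|\le C|y|^p$ on $\mathbb R\times(\mathbb R^m\setminus\{0\})$. Then $F$ is independent of $t$ and belongs to $\mathcal H$.*

*Proof.* Consider $\dot y=(\tilde B_0+\sum_{i\ge1}u_iB_i)y$ with piecewise constant controls. We claim that for each $y_0\neq0$ there is $y_1\ne0$ such that

$$\{(t,s):\ e^sy_1\text{ is reachable from }y_0\text{ in time }t\}\tag{11}$$

contains arbitrarily large discs.

By (A2), the control system extended by $\dot t=1$ has full Lie rank. Krener's theorem [19] then says that its forward and backward reachable sets from any point have interior points arbitrarily close to that point.

The closure of the set of directions reachable from $y_0$ contains a minimal nonempty closed forward-invariant subset $\mathcal C$ of the sphere. By Krener's theorem, $\mathcal C$ has an interior point $y_1$, and some open set of directions in $\mathcal C$ can be steered to the ray through $y_1$. By minimality, every orbit in $\mathcal C$ meets this open set. So does the orbit of $y_0$.

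Take an open set of pairs $(t,y)$ reachable from $(0,y_1)$. Apply to all of them one control that steers one of them to the ray through $y_1$. The image is open. Thus the additive semigroup (11) with $y_0$ replaced by $y_1$ contains a disc, and hence arbitrarily large discs. Since the ray is reachable from $y_0$, the claim follows.

Now let $D$ be either $\partial_t$ or $y\cdot\nabla-p$. By hypoellipticity and scaling, $DF$ is again a solution bounded by $C|y|^p$. Suppose that $a=\sup DF/W>0$. After translating time, rescaling $y$ and passing to a limit, we may assume that $DF(0,y_0)=aW(y_0)$ for some $y_0\neq0$.

Then $(aW-DF)(t,\Phi_ty_0)$ is a nonnegative local martingale starting at zero, so it vanishes. By the support theorem [20], every point reachable in time $t$ lies in the support of $\Phi_ty_0$. Consequently, the bounded function $(F/W)(t,e^sy_1)$ has one partial derivative equal to $a$ on arbitrarily large discs. This is impossible. The same argument applies to $-F$, so $DF=0$. ∎

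**Lemma 4.** *Let $\omega\in\mathbb R$, and let $h$ be a continuous function with $|h|\le Ck_q$ for some $q>p$. Then*
$$\int_0^\infty e^{-\mathrm i\omega t}P_th(y)\,dt=H(y)+o(|y|^p)\qquad(y\to0),$$
*where $H\in\mathcal H+\mathrm i\mathcal H$, and $H=0$ if $\omega\ne0$.*

*Proof.* Apply (9) with an exponent in $(p,q)$. It shows that cutting off $h$ near the origin changes the integral by an arbitrarily small multiple of $|y|^p$. We may therefore assume that $h=0$ near the origin.

Denote the integral by $v$. Then $|v|\le C|y|^p$, and $(\mathcal L-\mathrm i\omega)v=0$ in a punctured ball. Along some sequence $s_n\to0$, the functions $s_n^{-p}v(s_ny)$ converge locally uniformly to a function $H$. Lemma 3, applied to the real and imaginary parts of $e^{-\mathrm i\omega t}H$, shows that $H$ has the stated form.

For $|y|<s_n$, stop $e^{-\mathrm i\omega t}(v-H)(\Phi_ty)$ and $W(\Phi_ty)$ when $|\Phi_ty|=s_n$. Since $\Phi_ty\to0$, we obtain
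$$\sup_{0<|y|\le s_n}|v-H|/W\le\sup_{|y|=s_n}|v-H|/W\longrightarrow0.\qquad∎$$

### 3.2. The displacement caused by a burst

**Lemma 5.** *The limits $J$ and $M$ exist and have the following properties.*

*(i) $M(y,\cdot)=\sum_nH_n(y)M_n$, where $\{H_n\}$ is a basis of $\mathcal H$ and the $M_n$ are $\mathbb T$-invariant measures with $M_n(sB)=s^{-\alpha}M_n(B)$.*

*(ii) For $\varphi\in C_b^\infty(\mathbb R^d)$, locally uniformly in $z$,*

$$E\varphi(z+J(y))=\varphi(z)+\int\Delta\varphi(z,u)M(y,du)+o(|y|^p)\qquad(y\to0).\tag{12}$$

*(iii) Let $\Pi$ be an orthogonal projection commuting with $\Omega$, with $\dim\ker\Pi<d_0$. For $y\neq0$, the law of $\Pi J(y)$ has no atoms, and $M(y,\{|\Pi u|\ge1\})\ge c|y|^p$.*

*Proof.* Regard $J_t$ as a random homogeneous polynomial map of degree $r$. The $s$-th moment of its oscillation over $[n,n+1]$ is at most $CE\|\Phi_n\|^{rs}$. Hence $J_t\to J$ almost surely and in $L^s$ for $s<\alpha$. By (8), $EJ=0$ if $\alpha>1$. Moreover,

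$$J(y)=J_t(y)+e^{-\Omega t}J'(\Phi_ty),\tag{13}$$

where $J'$ is a copy of $J$ independent of $\mathcal F_t$.

(i) Let $\psi\in C_b^\infty$ vanish near $0$ and satisfy $\psi(e^{\Omega t}u)=e^{\mathrm i\omega t}\psi(u)$. Put $v(y)=E\psi(J(y))$. Choose $s>0$ with $s<\alpha<1+s$, and set $q=r(1+s)>p$. Since $|\nabla\psi(u)|\le C|u|^s$, formula (13) gives, for $0\le t\le1$,
$$|v-e^{-\mathrm i\omega t}P_tv|(y)\le CE\big[|J_t(y)|\big(|J_t(y)|^s+|J'(\Phi_ty)|^s\big)\big]\le C|y|^q.$$
Thus the bounded function $h=v-e^{-\mathrm i\omega}P_1v$ satisfies $|h|\le Ck_q$. As $P_nv\to0$, we have $v=\sum_{n\ge0}e^{-\mathrm i\omega n}P_nh$. Therefore
$$v=\int_0^1e^{-\mathrm i\omega t}P_tv\,dt+O(|y|^q)=\int_0^\infty e^{-\mathrm i\omega t}P_th\,dt+O(|y|^q),$$
and Lemma 4 applies.

Taking $\psi$ radial, nonnegative and equal to $1$ for $|u|\ge1$, and using homogeneity, we get

$$P\{|J(y)|>a\}\le C|y|^pa^{-\alpha}\qquad(a>0).\tag{14}$$

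By Fourier expansion on $\mathbb T$, every function in $C_c(\mathbb R^d\setminus\{0\})$ is a uniform limit of finite sums of such functions $\psi$, all supported in one annulus. With (14), this shows that the limit $M$ exists, uniformly for $|y|=1$, and that its integrals against real test functions belong to $\mathcal H$. The modes with $\omega\ne0$ contribute nothing, so $M(y,\cdot)$ is $\mathbb T$-invariant. Its scaling follows from $J(sy)=s^rJ(y)$.

Finally, choose points $y_n$ and a basis of $\mathcal H$ with $H_n(y_l)=\delta_{nl}$, and put $M_n=M(y_n,\cdot)$.

(ii) We have $E\varphi(z+J)-\varphi(z)=E\Delta\varphi(z,J)$. The function $|\Delta\varphi|$ is bounded by $C\min(|u|,1)$ if $\alpha<1$, and by $C\min(|u|^2,|u|)$ if $\alpha>1$. By (14), very small and very large $u$ contribute an arbitrarily small multiple of $|y|^p$. On the remaining annulus, use (i) and equicontinuity in $z$.

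(iii) Let $a(y)=\max_uP\{\Pi J(y)=u\}$. This function is homogeneous of degree $0$ and upper semicontinuous. By (13),
$$P\{\Pi J(y)=u\mid\mathcal F_t\}\le a(\Phi_ty).$$
If there is an atom, Lévy's zero–one law gives $\sup a=1$. Hence $a(y_0)=1$ for some $y_0\ne0$, and then $a(\Phi_1y_0)=1$ almost surely. Thus $a=1$ on a set of positive Lebesgue measure.

Two independent copies of the polynomial $\Pi J$ almost surely agree almost everywhere on that set, so they coincide. Therefore $\psi=\Pi J$ is nonrandom. Itô's formula in (13) now shows that the maps (4) take values in $\ker\Pi$. This contradicts the definition of $d_0$.

Since there are no atoms, compactness and homogeneity give $R$ such that $P\{|\Pi J(y)-u|\le1\}\le\frac12$ for all $u$ and all $|y|=R$. For $|y|<R$, optional stopping of $W(\Phi_ty)$ shows that $\Phi_ty$ reaches this sphere with probability at least $c|y|^p$. Applying (13) at the hitting time gives $P\{|\Pi J(y)|>1\}\ge c|y|^p/2$. The bound passes to $M$ by (14). ∎

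### 3.3. The frozen system

Fix $K>1$. Put $\mathcal K=\{K^{-1}\le|Z|\le K\}$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Let $S^q$ be the class of smooth functions on $\mathbb R^m\times\mathcal K$ with
$$|\partial_\xi^a\partial_Z^bF|\le C_{ab}\langle\xi\rangle^{q-|a|}.$$
Solutions of (3) have the form $\xi_t=\Phi_t\xi+\beta_t(Z)$, where $\beta_t$ is a polynomial whose coefficients have all moments. Since $\Phi_t^{\pm1}$ also have all moments, $Q_t$ preserves $S^q$, with bounds locally uniform in $t$.

**Lemma 6.** *(i) For $q>0$, $q\ne p$, there is $U_q\in S^q$ with $U_q\ge c\langle\xi\rangle^q$ and*
$$L_0U_q\le C-\langle\xi\rangle^q\ \ (q<p),\qquad L_0U_q\ge\langle\xi\rangle^q\ \ (q>p).$$

*(ii) For $H\in\mathcal H$, the limit $\ell_Z(H)=\lim_{t\to\infty}t^{-1}Q_tH(0,Z)$ exists and is continuous in $Z$. For every $\eta>0$ there is $F\in S^p$ with*
$$F=H+O(\langle\xi\rangle^{q'}),\qquad|L_0F-\ell_Z(H)|\le\eta\langle\xi\rangle^{q'}.$$

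*(iii) $\ell_Z(W)>0$.*

*Proof.* (i) Take $U_q=2\int_0^TQ_t\langle\cdot\rangle^qdt$, so that $L_0U_q=2E\langle\xi_T\rangle^q-2\langle\xi\rangle^q$. For $q<p$, a large $T$ works at once.

Let $q>p$. We first show that $\xi_1$ is never almost surely constant. Otherwise $\xi_s$ is also constant for each $s\le1$, because $\xi_1$ is its image under an independent invertible affine map. The noise coefficients then vanish on $[0,1]$ along a solution of the drift equation. By analyticity they vanish for all times, contrary to (A3).

For two independent copies with the same initial state, it follows that $E|\xi_1-\xi_1'|^q\ge c\langle\xi\rangle^q$. For bounded $\xi$ this uses continuity, and for large $\xi$ it uses the density of $\Phi_1y$. Continue both copies with the same noise and apply (10) to their difference. This gives $E\langle\xi_{t+2}\rangle^q\ge ce^{\Lambda(q)t}\langle\xi\rangle^q$, so again a large $T$ works.

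(ii) Let $\tilde H$ be $H$ cut off smoothly near $\xi=0$. Since $\mathcal LH=0$, we have $\psi=L_0\tilde H\in S^{p-1}\subset S^{q'}$. With $s=\min(1,q')$,
$$|\psi(\xi,Z)-\psi(\xi',Z)|\le C|\xi-\xi'|^s(\langle\xi\rangle+\langle\xi'\rangle)^{q'-s}.$$
Part (i) gives $\sup_tE\langle\xi_t\rangle^{q'}\le C\langle\xi\rangle^{q'}$. Drive two solutions by the same noise and use Hölder's inequality to get
$$|Q_t\psi(\xi,Z)-Q_t\psi(0,Z)|\le Ce^{-ct}\langle\xi\rangle^{q'}.$$
By the Markov property, $Q_t\psi(0,e^{-\Omega t}Z)$ therefore converges uniformly to a continuous function $\bar\psi(Z)$, and
$$Q_t\psi(\xi,Z)=\bar\psi(e^{\Omega t}Z)+O(e^{-ct}\langle\xi\rangle^{q'}).$$
The time averages of $\bar\psi(e^{\Omega t}Z)$ converge uniformly to the average of $\bar\psi$ over $\mathbb TZ$. Since $Q_t\tilde H=\tilde H+\int_0^tQ_s\psi\,ds$, this average is $\ell_Z(H)$. The function $F=T^{-1}\int_0^TQ_t\tilde H\,dt$ has the required properties for large $T$.

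(iii) For large $C$, the function $S=\tilde W-CU_{q'}$ satisfies $L_0S\ge1$ outside a ball in $\xi$, and $S\to\infty$ as $|\xi|\to\infty$. Choose a smooth convex nondecreasing $\Psi$ that vanishes on the values taken by $S$ in that ball and has slope $1$ near $+\infty$. Then $L_0\Psi(S)\ge0$ everywhere, and $L_0\Psi(S)\ge1$ outside a larger ball.

Add to $\Psi(S)$ a small multiple of a compactly supported function that equals $U_q$, with $q>p$, on the larger ball. The result $F$ satisfies $L_0F\ge c$ and $F\le C\langle\xi\rangle^p$. Hence $E\langle\xi_t\rangle^p\ge ct-C$, which proves (iii). ∎

We can now prove the first part of Theorem 1. By Lemmas 5 and 6,

$$\nu_z=\sum_n\ell_z(H_n)M_n.\tag{15}$$

This measure is nonnegative by (7). It is $\mathbb T$-invariant and has the scaling of an $\alpha$-stable Lévy measure. Also $\nu_{sz}=s^{jp}\nu_z$ for $s>0$.

The span of its support is $\Omega$-invariant. Suppose its dimension were less than $d_0$, and let $\Pi$ project onto its orthogonal complement. Lemmas 5(iii) and 6(iii) would give $\nu_z\{|\Pi u|\ge1\}\ge c\,\ell_z(W)>0$, a contradiction.

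### 3.4. Passage to the nonlinear system

For $\varepsilon>0$, introduce the variables
$$z=\varepsilon Z,\qquad y=\varepsilon^{1/r}Y=\varepsilon^j\xi.$$
Put $X=(Y,Z)$ and $N(X)=\max(|Y|^r,|Z|)$. Let $\tau$ be the first time at which the rescaled solution of (1) leaves the shell $\Sigma=\{K^{-1}<N<K\}$.

**Lemma 7.** *Let $\varphi\in C_b^\infty(\mathbb R^d)$ be $\mathbb T$-invariant with $\mathcal A\varphi<0$ on $\mathcal K$, and put $V(X)=E\varphi(Z+J(Y))$. For every $\eta>0$ there is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $X_0\in\Sigma$,*
$$E\tau<\infty,\qquad EV(X_\tau)\le V(X_0)+\eta.$$

*Proof.* We construct one supersolution near $Y=0$ and another away from it, and then glue them.

*Step 1: error terms.* Let $Z\in\mathcal K$, and suppose that
$$\zeta:=\varepsilon^\mu\langle\xi\rangle=(\varepsilon^{2\mu}+|Y|^2)^{1/2}\le1.$$
Then $|x|\le C\zeta^{1/\mu}$ and $|x|^r\le C\varepsilon$. By (5), an admissible monomial of order $s$ is bounded by
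$$C\varepsilon^{s+1}\langle\xi\rangle^{s/\mu}=C\varepsilon\zeta^{s/\mu}.$$
A Taylor remainder $O(|x|^{r+s})$ obeys the same bound. Thus $g_i/\varepsilon=O(\zeta^{1/\mu})$ and $f_i/\varepsilon^j=O(\langle\xi\rangle\zeta^{1/\mu})$, whence

$$\varepsilon^{\mu q}|(L-L_0)F|\le C\zeta^{q+1/\mu}\qquad(F\in S^q).\tag{16}$$

Put $p_1=(\lfloor\kappa\rfloor+1)/\mu$, so that $p<p_1\le p+1/\mu$. By (A4),
$$|g_0|/\varepsilon+\sum_{i\ge1}|g_i|^2/\varepsilon^2\le C\zeta^{p_1}.$$
Since $\varphi$ is $\mathbb T$-invariant, it follows that

$$|L\varphi(Z)|\le C\zeta^{p_1}.\tag{17}$$

*Step 2: the inner function.* Write
$$H(Y,Z)=\int\Delta\varphi(Z,u)M(Y,du)=\sum_nh_n(Z)H_n(Y).$$
The $h_n$ are smooth and $\mathbb T$-invariant, so multiplication by them commutes with $L_0$. By (15), $\ell_Z(H(\cdot,Z))=\mathcal A\varphi(Z)$.

Choose $a>0$ such that $\mathcal A\varphi+a\ell_Z(W)\le-c$ on $\mathcal K$. Apply Lemma 6(ii) to the $H_n$ and to $W$. For any $\eta'>0$, this gives $F_0\in S^p$ with
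$$F_0=H+aW+O(\langle\xi\rangle^{q'}),\qquad L_0F_0\le-c+\eta'\langle\xi\rangle^{q'}.$$
For small $\eta'$, the function $F=F_0+\eta'U_{q'}$ therefore satisfies $L_0F\le0$.

Fix $q\in(p,p_1)$ and set
$$I=\varphi(Z)+\varepsilon^{\mu p}F(\xi,Z)-\varepsilon^{\mu q}U_q(\xi,Z).$$
By (16) and (17),
$$LI\le C\zeta^{p_1}-\zeta^q\le-\zeta^q/2$$
whenever $\zeta\le2\delta_0$, where $\delta_0>0$ does not depend on $\varepsilon$. By (12),

$$I-V=aW(Y)+o(|Y|^p)+o_\varepsilon(1).\tag{18}$$

The first remainder is bounded independently of $\varepsilon$. The second tends to zero as $\varepsilon\to0$, uniformly for $|Y|\le\delta_0$.

Let $c_1=\frac a8\min_{|Y|=1}W$. Choose a small $\delta<\min(\delta_0,K^{-1/r})$, put $b=c_1\delta^p$, and then choose $\delta_1>0$ much smaller than $\delta$. For small $\varepsilon$, (18) gives

$$I-V>4b\ \text{ on }|Y|=\delta,\qquad I-V<b\ \text{ on }|Y|=\delta_1,\tag{19}$$

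and $|I-V|\le C\delta^p$ for $|Y|\le\delta$, with $C$ independent of $\delta$. Note that $Z\in\mathcal K$ at all points of $\bar\Sigma$ with $|Y|\le\delta$.

*Step 3: the outer function.* In the variables $X$, the coefficients of $L$ converge uniformly on $\bar\Sigma$ to those of the generator $L_\infty$ of
$$dY=\sum_{i=0}^kB_iY\,dw_i,\qquad dZ=\Omega Z\,dt+\sum_{i=0}^kG_i(Y)\,dw_i.$$
The smooth functions $V_t(X)=E\varphi(Z+J_t(Y))$ satisfy $\partial_tV_t=L_\infty V_t$ and converge to $V$ uniformly on $\bar\Sigma$. Put
$$O=\frac1T\int_T^{2T}V_t\,dt+b'W_{q'}(Y)+2b.$$
Then $L_\infty O\le2\|\varphi\|_\infty/T-b'|Y|^{q'}$. Take $b'>0$ small, then $T$ large, and then $\varepsilon$ small. We obtain $b<O-V<3b$ on $\bar\Sigma$, and $LO\le-c$ on $\bar\Sigma\cap\{|Y|\ge\delta_1\}$.

*Step 4: gluing.* Let $U=I$ for $|Y|\le\delta_1$, let $U=O$ for $|Y|\ge\delta$, and let $U=\min(I,O)$ in between. By (19), $I<O$ on the inner interface and $O<I$ on the outer one. Gluing therefore applies, and for some $c_\varepsilon>0$,
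$$EU(X_\tau)+c_\varepsilon E\tau\le U(X_0).$$
Since $|U-V|\le C\delta^p$ on $\bar\Sigma$ and $\delta$ can be arbitrarily small, the lemma follows. ∎

By Lemma 5(iii), with $\Pi$ the identity, and by compactness,
$$\varrho(s):=\sup_{N(X)=1}P\{|Z+J(Y)|\notin[s,1/s]\}\to0\qquad(s\to0).$$
Fix $s_0\in(0,1)$ with $\varrho(s_0)\le\frac12$.

**Lemma 8.** *Let $\iota\in\{1,-1\}$. Suppose that for all large $K$ there are $\mathbb T$-invariant functions $\varphi_K\in C_b^\infty(\mathbb R^d)$ such that:*

* *$0\le\varphi_K\le C$, with $C$ independent of $K$;*
* *$\varphi_K\to0$ locally uniformly on $\mathbb R^d\setminus\{0\}$ as $K\to\infty$;*
* *$\mathcal A\varphi_K<0$ for $K^{-1}\le|z|\le K$;*
* *$\varphi_K\ge1$ for $s_0K^\iota\le|z|\le K^\iota/s_0$.*

*Then the origin is asymptotically stable in probability if $\iota=1$, and repelling if $\iota=-1$.*

*Proof.* Let $V\ge0$ correspond to $\varphi_K$. By homogeneity of $J$, we have $V\ge\frac12$ on $\{N=K^\iota\}$. On $\{N=1\}$,
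$$V\le C\varrho(s)+\sup_{s\le|z|\le1/s}\varphi_K\le\tfrac1{16}$$
if we first take $s$ small and then $K$ large. Fix this $K$ and apply Lemma 7 with $\eta=\frac1{16}$. For all $\varepsilon\le\varepsilon_0$, a solution starting on $\{N=1\}$ leaves $\Sigma$ through $\{N=K^\iota\}$ with probability at most $\frac14$.

Consider the surfaces $\max(|y|^r,|z|)=\varepsilon_0K^{-n}$, $n\ge-1$. Every small nonzero solution reaches one of them in finite time. From surface $n\ge0$ it reaches surface $n-1$ or $n+1$ in finite time.

If $\iota=1$, the index increases with conditional probability at least $\frac34$. Compare it with a biased random walk. Starting from $n$, with probability at least $1-3^{-n-1}$ the index never reaches $-1$ and tends to $+\infty$. Between visits the solution stays between the neighboring surfaces, so $x(t)\to0$ on this event. Since $\varepsilon_0$ may be decreased at will, the origin is asymptotically stable in probability.

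If $\iota=-1$, the index decreases with conditional probability at least $\frac34$. It therefore reaches $-1$ almost surely. ∎

### 3.5. Proofs of the theorems

*Proof of Theorem 1.* Only the second part remains. Take a smooth radial function $0\le\chi_K\le1$ that equals $1$ for $s_0/K\le|z|\le K/s_0$ and is supported in $s_0/(2K)\le|z|\le2K/s_0$.

We have $\chi_K\varphi\le\varphi$, with equality near $\mathcal K$. Hence $\mathcal A(\chi_K\varphi)\le\mathcal A\varphi<0$ on $\mathcal K$. Lemma 8 applies to $\varphi_K=CK^{-|\theta|}\chi_K\varphi$ with $\iota=\operatorname{sign}\theta$. ∎

*Proof of Theorem 2.* (a), (b). Here $\Omega=0$. Replacing $z$ by $-z$ multiplies $\xi_t$ in (7) by $(-1)^j$, and $J(-y)=(-1)^rJ(y)$. Thus $\nu_{-1}$ is the image of $\nu_1$ under $u\mapsto(-1)^{jr}u$. Define $c_\pm$ as in (b). Then $c_++c_->0$ by Theorem 1.

For $\alpha\in(0,1)\cup(1,2)$, integration by parts and Euler's integrals give
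$$\int_0^\infty\frac{\log(1+u)-\mathbf 1_{\{\alpha>1\}}u}{u^{1+\alpha}}du=\frac{\pi}{\alpha\sin\pi\alpha},\qquad
\int_0^\infty\frac{\log|1-u|+\mathbf 1_{\{\alpha>1\}}u}{u^{1+\alpha}}du=\frac{\pi\cot\pi\alpha}{\alpha}.$$

Let $v(z)=\log|z|+b\mathbf 1_{\{z<0\}}$. If $jr$ is odd, take $b=0$. Then $\mathcal Av(\pm1)=\pi\Gamma/\alpha$.

If $jr$ is even, then
$$\mathcal Av(\pm1)=\frac{\pi(c_\pm+c_\mp\cos\pi\alpha)}{\alpha\sin\pi\alpha}\pm\frac{bc_\mp}{\alpha}.$$
Choose $b$ so that these two numbers are equal. Their common value is their average with weights proportional to $c_+$ and $c_-$, namely
$$\frac{\pi}{\alpha\sin\pi\alpha}\cdot\frac{c_+^2+c_-^2+2c_+c_-\cos\pi\alpha}{c_++c_-}.$$
It is positive for $\alpha<1$ and negative for $\alpha>1$.

In either case, $\varphi=e^{\theta v}$ is positive and homogeneous of degree $\theta$, and
$$\mathcal A\varphi(\pm1)=\theta\mathcal Av(\pm1)+O(\theta^2).$$
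Take a small $\theta$ with sign opposite to that of $\mathcal Av(\pm1)$. By scaling, $\mathcal A\varphi(z)<0$ for all $z\ne0$, and Theorem 1 applies.

(c), (d). We first show that every $\nu_z$ is a positive multiple of one measure $\nu$. In case (c), rotation invariance gives this with $\nu=|u|^{-2-\alpha}du$.

In case (d), $M(y,\cdot)$ is even in $y$. Let $H\in\mathcal H$ be even, and let $a_-$ and $a_+$ be the minimum and maximum of $H/W$. The functions $H-a_-W$ and $a_+W-H$ are nonnegative martingales along (2). Their zero sets are thus nonempty closed invariant subsets of projective space, and each carries an invariant probability measure.

The projected vector fields have full Lie rank by (A2). Under this condition the projective diffusion has exactly one invariant probability measure [9]. Hence the two sets meet, and $a_-=a_+$. Consequently $M(y,\cdot)=W(y)\nu$ and $\nu_z=\ell_z(W)\nu$.

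In both cases, the support of $\nu$ spans a space of some dimension $n>\alpha$. Let $S_t$ be the strictly $\alpha$-stable process with generator $\mathcal A_0\varphi=\int\Delta\varphi\,d\nu$. It has a density on that space bounded by $Ct^{-n/\alpha}$. Put
$$\varphi(z)=\int_0^\infty E\,e^{-|z+S_t|^2}dt.$$
The integrand and each of its derivatives are bounded by $C\min(1,t^{-n/\alpha})$. Thus $\varphi\in C_b^\infty$, and $\varphi\to0$ at infinity by dominated convergence. Moreover, $\varphi$ is positive and $\mathbb T$-invariant, and $\mathcal A_0\varphi=-e^{-|z|^2}$. Lemma 8 applies to $\varphi_K(z)=C\varphi(Kz)$ with $\iota=-1$. ∎

## 4. Two oscillators with a random parameter

In both examples $y$ is scalar, and (2) reads $dy=-\gamma y\,dt+\sigma y\,dw$ with $\gamma>0$ and $\sigma\neq0$. Then (A2) holds and $p=1+2\gamma/\sigma^2$.

Assumption (A3) also holds. A nonrandom solution of (3) would have $\xi\equiv0$, which the forcing excludes. In (4), the vanishing of the noise term forces $\psi=0$, while $G_0\neq0$.

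**A weak focus.** Let $z\in\mathbb R^2$, $\Omega\ne0$ and $v\in\mathbb R^2\setminus\{0\}$. Consider
$$dy=(-\gamma y+|z|^2)dt+\sigma y\,dw,\qquad dz=(\Omega z-|z|^2z+y^2v)\,dt.$$
For $\sigma=0$ the origin is asymptotically stable. For every $\sigma$, the formal center manifold expansion $y=O(|z|^2)$ gives $d|z|/dt=-|z|^3+O(|z|^4)$, which suggests stability.

Here $j=r=2$ and $\kappa=3p/2$, so (A4) holds for $p<4/3$. By Theorem 2(c), **the origin is repelling whenever $\sigma^2>6\gamma$.** The formal reduction gives the wrong answer, even though the noise lowers the transversal Lyapunov exponent to $-\gamma-\sigma^2/2$.

**A cubic spring.** Write $\ddot y+\gamma\dot y+y^3=0$ in Liénard form and perturb $\gamma$ by white noise:
$$dy=(-\gamma y+z)dt+\sigma y\,dw,\qquad dz=-y^3dt.$$
Now $j=1$ and $r=3$, and (A4) holds for $p<3$. For $z=1$ the process $\xi_t$ in (7) is positive, and $J(y)<0$ for $y>0$. Hence $c_+=0$ and $\Gamma=c_-\cot(\pi p/3)$.

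By Theorem 2(b), the origin is asymptotically stable in probability for $\gamma<\sigma^2<4\gamma$, and repelling for $\sigma^2>4\gamma$.

## 5. Linear stochastic feedback for a trolley

In the coordinates of [1], the rolling constraints of the three-wheeled trolley are
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_2u_1.$$
We omit the rod attached to the trolley in [1], because its equation contains $u_1^2$ and we put noise in both inputs. Consider the closed-loop Itô system

$$
\begin{aligned}
dx_1&=(-\gamma x_1+h_1(x))\,dt+\lambda(x_2+x_3)\,dw_1,\\
dx_2&=(-\gamma x_2+h_2(x))\,dt+\lambda x_1\,dw_2,\\
dx_3&=x_2\,dx_1,
\end{aligned}\tag{20}
$$

where $\lambda\ne0$ and $h_1,h_2=O(|x|^2)$ are arbitrary smooth functions. The covariation of $x_1$ and $x_2$ is zero, so the constraint also holds in the Stratonovich sense.

**Proposition.** *If $\frac12\lambda^2<\gamma<\frac{\sqrt3}2\lambda^2$, the origin of (20) is asymptotically stable in probability for all such $h_1,h_2$. In particular, this holds for the linear feedback $h_1=h_2=0$.*

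*Proof.* Put $y=(x_1,x_2)$ and $z=x_3-x_1x_2/2$. Then
$$dz=\tfrac12(y_2h_1-y_1h_2)\,dt+\tfrac\lambda2y_2(y_2+x_3)\,dw_1-\tfrac\lambda2y_1^2\,dw_2.$$
The system has the form (1) with $d=1$, $j=1$, $r=2$ and $\kappa=p/2$. The matrices $B_1,B_2$ generate $\mathfrak{sl}(2,\mathbb R)$, which gives (A2).

The positive definite forms $y_1^2+y_2^2$ and $y_1^4+y_2^4+2\sqrt3\,y_1^2y_2^2$ are eigenfunctions of $\mathcal L$. Their eigenvalues are
$$\Lambda(2)=\lambda^2-2\gamma<0,\qquad\Lambda(4)=2\sqrt3\,\lambda^2-4\gamma>0.$$
Hence $2<p<4$, so (A1) holds and $\kappa<2$. The drift of $z$ has order at least $2$, so (A4) holds.

A nonrandom solution of (3) would satisfy both $\xi_2=-Z$ and $\dot\xi_2=-\gamma\xi_2$, which forces $Z=0$. Removing $G_1$ and $G_2$ in (4) would require $\partial_1\psi=-y_2/2$ and $\partial_2\psi=y_1/2$, which is impossible. Thus (A3) holds, and Theorem 2(a) applies. ∎

If instead $\gamma<\lambda^2/2$ and (A1) holds, then $p<2$. The same verification shows that the origin is then repelling for all $h_1,h_2$.

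## 6. Conclusion

Under (A1)–(A4), Lyapunov functions of a nonlocal operator with $\alpha$-stable jumps yield stability or instability of a critical equilibrium of an Itô system. For one zero root and even $jr$, stability is equivalent to $p>r$. For a pair of imaginary roots, the equilibrium is always repelling.

The results are local. They do not cover the borderline cases $p=r$ and $\Gamma=0$, or systems in which a term violating (A4) survives normalization.
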